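# Sharp Recovery Conditions for Coupled Tucker Fusion of Hyperspectral and Multispectral Images with Inter-Image Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled Tucker models can fuse a hyperspectral and a multispectral image even when the scene changes between the two acquisitions. The main guarantee for this problem, due to Borsoi et al., relies on the uniqueness of a block term decomposition of the multispectral image. It requires the image and the variability to have equal ranks, at most half of each spatial dimension. In this paper, we give explicit rank conditions that are necessary for generic recovery. We prove that they are also sufficient on a range that contains that theorem's setting, allows unequal ranks, and places no upper bound on the spatial ranks. Recovery persists where the block term decomposition is not unique. When each tensor has equal ranks in its two spatial modes and a spectral rank below the number of multispectral bands, the conditions reduce to a single threshold. A non-iterative, locally stable algorithm then succeeds whenever recovery is possible.

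## I. Introduction

Spectral sensors trade spatial detail for spectral detail. A hyperspectral image (HSI) has many bands and coarse pixels, while a multispectral image (MSI) has fine pixels and few bands. Image fusion seeks the high-resolution image (HRI) underlying both [2].

Tensor models brought exact recovery guarantees to this problem. These were obtained for the canonical polyadic decomposition in [3], for the Tucker decomposition in [4], and for block term decompositions (BTD) with rank-$(L,L,1)$ terms in [5]. In these works, both sensors observe the same scene.

Changes between the acquisitions were treated by matrix factorization in [6]. Borsoi et al. [1] then modeled the HRI and an additive variability term as Tucker tensors. Their algebraic method needs the spatial ranks of the two tensors to add up to at most the HSI dimensions [1, Thm. 2]. Their main result [1, Thm. 3] uses the BTD uniqueness theorems of [7]. For an $M_1\times M_2\times L_m$ MSI, it requires a common rank $(K_1,K_2,K_3)$ with $2K_1\le M_1$, $2K_2\le M_2$ and $K_3<L_m$, along with conditions on the shape of the cores.

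Later guarantees concern other models: rank-$(L,L,1)$ terms with variability [8], polyadic shared and distinct components [9], and unregistered images [12]. BTD uniqueness has itself been improved by Domanov et al. [10] and by Ding and Fu [11], and these results can replace [7] in the argument of [1]. That route has an intrinsic limit. Once the subspaces of the two terms intersect in all three modes, the BTD of the MSI is not unique.

In this paper, we analyze the two images jointly and obtain necessary and sufficient conditions. Their simplest instance is the following. Let the HSI have $N_1\times N_2$ pixels, with $N_1,N_2\ge L_m$. Let the HRI and the variability have multilinear ranks $(a_1,a_1,a_3)$ and $(b_1,b_1,b_3)$, with $a_3,b_3<L_m$. Then a generic HRI is recoverable **if and only if**

$$a_3+b_3\le L_m\quad\text{or}\quad a_1+b_1\le\max\big\{M_1,\ M_2,\ \min(M_1+N_1,\,M_2+N_2)\big\}.\tag{1}$$

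Theorem 1 gives the necessary conditions for general ranks, and Theorem 2 gives an algebraic algorithm that attains (1). Theorem 3, our main result, proves sufficiency under a hypothesis that holds automatically in the setting of [1, Thm. 3]. Sufficiency outside that hypothesis is not claimed.

## II. Tensors – background

### A. Notation and definitions

We write $\times_k$ for the mode-$k$ product and $T_{(k)}$ for the mode-$k$ unfolding of a tensor $\mathcal T$. The column space of $T_{(k)}$ is the *mode-$k$ space* of $\mathcal T$. The dimensions of the three mode spaces form the multilinear rank, denoted $\operatorname{rank}\mathcal T$, and ranks are compared entrywise. The matrix $\operatorname{tSVD}_r(T)$ holds the $r$ leading left singular vectors of $T$. Finally, $t_+=\max(t,0)$.

Throughout, $(i,j)$ is either $(1,2)$ or $(2,1)$, and $k\in\{1,2,3\}$. Once a mode is fixed, $u\otimes\xi$ is the tensor whose unfolding in that mode is $u\xi^\top$.

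### B. Tensor decompositions

A tensor has rank at most $(r_1,r_2,r_3)$ exactly when it has a Tucker decomposition with an $r_1\times r_2\times r_3$ core. A triple of positive integers is *admissible* if no entry exceeds the product of the other two. The rank of a nonzero tensor is always admissible. We use two elementary facts.

**(F1)** Let $\xi$ lie in the tensor product of the two mode spaces of $\mathcal T$ other than the $k$-th. If $u$ is in the column space of $T_{(k)}$, or $\xi$ is in its row space, then $\operatorname{rank}(\mathcal T\pm u\otimes\xi)\le\operatorname{rank}\mathcal T$.

**(F2)** Let matrices $T,E$ satisfy $\operatorname{rank}(T+E)\le\operatorname{rank}T$. If their row spaces meet trivially, then the columns of $E$ lie in the column space of $T$.

To see (F2), multiply $T+E$ on the right by a projector that fixes the rows of $T$ and annihilates those of $E$. The result is $T$. Hence the column space of $T+E$ contains that of $T$, and the two are equal.

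## III. The model and its indeterminacies

### A. The imaging model

We use the model of [1]. The HRI $\mathcal Z_h$ and the variability $\Psi$ belong to $\mathbb R^{M_1\times M_2\times L_h}$. The noiseless observations are

$$\mathcal Y_h=\mathscr P_{1,2}(\mathcal Z_h),\qquad \mathcal Y_m=\mathscr P_3(\mathcal Z_h+\Psi),\tag{2}$$

where $\mathscr P_{1,2}(\mathcal T)=\mathcal T\times_1P_1\times_2P_2$ and $\mathscr P_3(\mathcal T)=\mathcal T\times_3P_3$. The matrices $P_i\in\mathbb R^{N_i\times M_i}$ and $P_3\in\mathbb R^{L_m\times L_h}$ are fixed, known and of full row rank, with $N_i<M_i$ and $L_m<L_h$.

The tensors $\mathcal Z_h$ and $\Psi$ have Tucker cores of sizes $a=(a_1,a_2,a_3)$ and $b=(b_1,b_2,b_3)$, which do not exceed the tensor dimensions. These are $K_Z$ and $K_\Psi$ in [1]. The cores and factors have a joint absolutely continuous distribution, and **all statements about them hold almost surely**.

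We take $a$ and $b$ admissible, with $b_3\le L_m$. This loses no generality. Only $\mathscr P_3(\Psi)$ enters (2), and replacing $a,b$ by the almost sure ranks of $\mathcal Z_h$ and $\mathscr P_3(\Psi)$ parametrizes the same sets of tensors.

For $\lambda>0$, the fusion problem of [1] is

$$\min_{\operatorname{rank}\mathcal Z'\le a,\ \operatorname{rank}\Psi'\le b}\ \|\mathcal Y_h-\mathscr P_{1,2}(\mathcal Z')\|_F^2+\lambda\|\mathcal Y_m-\mathscr P_3(\mathcal Z'+\Psi')\|_F^2.\tag{3}$$

Its global minimizers are the feasible pairs that reproduce (2). The HRI is *recoverable* if all of them have $\mathcal Z'=\mathcal Z_h$.

Except in Lemma 1a, we assume

$$a_3\le\min(a_1,N_1)\min(a_2,N_2),\qquad b_3\le\min(b_1,N_1)\min(b_2,N_2).\tag{4}$$

By admissibility, (4) holds whenever $a_3,b_3\le\min(N_1,N_2)$. We show next that its first inequality is necessary, so (4) is no restriction when $a=b$.

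### B. Reduction to the multispectral bands

Put $\mathcal X=\mathscr P_3(\mathcal Z_h)$ and $\Phi=\mathscr P_3(\Psi)$. An *ambiguity* is a tensor $\Delta$ such that

$$\mathscr P_{1,2}(\Delta)=0,\qquad \operatorname{rank}(\mathcal X+\Delta)\le a,\qquad \operatorname{rank}(\Phi-\Delta)\le b.$$

**Lemma 1.**

a) *If the first inequality in (4) fails, the HRI is not recoverable.*

b) *If $a_3\le L_m$, the HRI is recoverable if and only if the only ambiguity is zero.*

c) *If $a_3>L_m$, the HRI is recoverable if and only if $a_i\le\min(N_i,a_jL_m)$ for both $(i,j)$ and the only ambiguity is zero.*

*Proof.* Let $A_1,A_2,W$ be the mode spaces of $\mathcal Z_h$.

**Proof of a):** The row space of the mode-3 unfolding of $\mathcal Z_h$ has dimension $a_3>\dim(P_1A_1\otimes P_2A_2)$. It therefore contains some $\xi\ne0$ annihilated by the spatial degradation. Take $0\neq u\in\ker P_3$. Adding $u\otimes\xi$ in mode 3 changes neither observation, and by (F1) it increases no rank.

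**Proof of b):** A minimizer gives the ambiguity $\Delta=\mathscr P_3(\mathcal Z'-\mathcal Z_h)$. By (4), the mode-3 space of $\mathcal Y_h$ is $W$, so that of $\mathcal Z'$ is also $W$. Since $P_3$ is injective on $W$, $\Delta=0$ implies $\mathcal Z'=\mathcal Z_h$.

Conversely, let $\Delta$ be an ambiguity. Then $\mathscr P_{1,2}(\mathcal X+\Delta)=\mathscr P_3(\mathcal Y_h)$, so $\mathcal X+\Delta$ has mode-3 space $P_3W$. Lift it by the inverse of $P_3|_W$, and lift $\Phi-\Delta$ by any right inverse of $P_3$. This gives a minimizer with $\mathscr P_3(\mathcal Z')=\mathcal X+\Delta$.

**Proof of c):** If $a_i>N_i$, we can add to $\mathcal Z_h$ an outer product of nonzero vectors from $A_i\cap\ker P_i$, $A_j$ and $W\cap\ker P_3$. This obstruction is known from [4]. If $a_i>a_jL_m$, the row space of the mode-$i$ unfolding contains some $\xi\ne0$ annihilated by the spectral degradation. We can then add $u\otimes\xi$ with $0\ne u\in\ker P_i$. In both cases the observations and rank bounds are kept.

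Now suppose the stated inequalities hold. Then $\mathcal X$ has spatial mode spaces $A_i$, on which $P_i$ is injective. A minimizer with $\Delta=0$ has these same spatial mode spaces, so $\mathcal Y_h$ forces $\mathcal Z'=\mathcal Z_h$. Conversely, for any ambiguity, $P_i$ maps the mode-$i$ space of $\mathcal X+\Delta$ bijectively onto $P_iA_i$. Applying the two inverse maps to $\mathcal Y_h$, and lifting $\Phi-\Delta$ as before, gives a minimizer with $\mathscr P_3(\mathcal Z')=\mathcal X+\Delta$. ∎

Under the inequalities of c), $\mathcal X$ is a generic tensor of rank $(a_1,a_2,L_m)$. That case thus reduces to $a_3=L_m$, and **we assume $a_3\le L_m$ from now on**. The study of ambiguities is then symmetric in $\mathcal X$ and $\Phi$.

### C. The indeterminacies

Let $U_k$ and $V_k$ be the mode spaces of $\mathcal X$ and $\Phi$. Put $C_k=U_k\cap V_k$ and $S_k=U_k+V_k$. With $M_3:=L_m$, define

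$$c_k=(a_k+b_k-M_k)_+,\qquad p=a_3-c_3,\qquad q=b_3-c_3,$$

$$x_i=(a_i-a_ja_3+c_jc_3)_+,\qquad y_i=(b_i-b_jb_3+c_jc_3)_+.$$

For a fixed spatial mode $i$, let $R_X$ and $R_\Phi$ be the row spaces of $X_{(i)}$ and $\Phi_{(i)}$, and set

$$D=C_j\otimes C_3,\quad D_X=R_X\cap D,\quad D_\Phi=R_\Phi\cap D,\quad D_0=(C_j\cap\ker P_j)\otimes C_3.$$

Since $D=(U_j\otimes U_3)\cap(V_j\otimes V_3)$, we have

$$D_X=R_X\cap(V_j\otimes V_3),\qquad D_\Phi=R_\Phi\cap(U_j\otimes U_3).\tag{5}$$

**Lemma 2.**

a) *We have $\dim C_k=c_k$. The matrix $P_i$ has maximal rank on each of $U_i,V_i,C_i,S_i$.*

b) *The mode-3 spaces of $\mathscr P_{1,2}(\mathcal X)$ and $\mathscr P_{1,2}(\Phi)$ are $U_3$ and $V_3$. The mode-3 fibers of every ambiguity lie in $C_3$.*

c) *We have $\dim D_X=x_i$ and $\dim D_\Phi=y_i$. The space $R_X\cap R_\Phi=D_X\cap D_\Phi$ is zero if and only if $x_i+y_i\le c_jc_3$.*

d) *Each of $D_X$, $D_\Phi$ and $D_X+D_\Phi$ meets $D_0$ trivially if and only if its dimension is at most $N_jc_3$.*

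e) *If $a_i\le pa_j$, then $R_X\cap(\mathbb R^{M_j}\otimes V_3)=0$. If $b_i\le qb_j$, then $R_\Phi\cap(\mathbb R^{M_j}\otimes U_3)=0$.*

*Proof.* Only null sets matter. We may therefore draw the six mode spaces independently and uniformly, and then draw $\mathcal X$ and $\Phi$ as independent standard Gaussian tensors in their product spaces. A uniform subspace almost surely meets a fixed subspace in the least possible dimension. This gives a), because $C_i$ and $S_i$ are uniform by rotation invariance.

The tensor $\mathscr P_{1,2}(\mathcal X)$ has a density on $P_1U_1\otimes P_2U_2\otimes U_3$, so its mode-3 space is $U_3$ by (4). For an ambiguity $\Delta$, the mode-3 space of $\mathcal X+\Delta$ then contains $U_3$, and hence equals it. The same holds for $\Phi$, which proves b).

Given the mode spaces, $R_X$ and $R_\Phi$ are independent and uniform in $U_j\otimes U_3$ and $V_j\otimes V_3$. This gives e) and the dimensions in c). By invariance under rotations of $D$, the spaces $D_X$ and $D_\Phi$ are independent and uniform in $D$. The remaining claims follow, as $D_0$ has codimension $\min(c_j,N_j)c_3$ in $D$. ∎

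Our recovery conditions are the following, with (C2) and (C3) required for both $(i,j)$.

- **(C1)** Either $c_1c_2c_3=0$, or both $c_1\le N_1$ and $c_2\le N_2$.
- **(C2)** If $b_i>N_i$, then $x_i=0$. If $a_i>N_i$, then $y_i=0$.
- **(C3)** We have $x_i+y_i\le c_jc_3$ and $\max(x_i,y_i)\le N_jc_3$. If $a_i+b_i>N_i$, then also $x_i+y_i\le N_jc_3$.
- **(C4)** The equalities $a=b$, $a_3=L_m$, $c_1=N_1$, $c_2=N_2$ do not all hold.

Conditions (C2) and (C3) hold trivially when all $x_i$ and $y_i$ vanish.

**Theorem 1.** *If one of (C1)–(C4) fails, the HRI is not recoverable.*

*Proof.* We construct a nonzero ambiguity in each case.

**Rank-one changes.** Take $\Delta=u\otimes\xi$ in mode $i$, with nonzero $u$ and $\xi$ chosen as follows.

| Violation | $u$ lies in | $\xi$ lies in |
|---|---|---|
| $c_i>N_i$ and $c_jc_3>0$ | $C_i\cap\ker P_i$ | $D$ |
| $b_i>N_i$ and $x_i>0$ | $V_i\cap\ker P_i$ | $D_X$ |
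| $a_i>N_i$ and $y_i>0$ | $U_i\cap\ker P_i$ | $D_\Phi$ |
| $x_i+y_i>c_jc_3$ | $\ker P_i$ | $D_X\cap D_\Phi$ |
| $x_i>N_jc_3$ | $V_i$ | $D_X\cap D_0$ |
| $y_i>N_jc_3$ | $U_i$ | $D_\Phi\cap D_0$ |

These spaces are nonzero by Lemma 2. In every row, (F1) applies to both $\mathcal X$ and $\Phi$. Moreover, $u\in\ker P_i$ or $\xi\in D_0$, so $\mathscr P_{1,2}(\Delta)=0$.

**A rank-two change.** Suppose that no row of the table applies in either mode, but $a_i+b_i>N_i$ and $x_i+y_i>N_jc_3$. Then $x_i,y_i>0$, so $a_i,b_i\le N_i$. Also $c_3>0$ and $c_j>N_j$, so $c_i=0$.

By Lemma 2, there are linearly independent $u\in U_i$ and $v\in V_i$ with $P_iu=P_iv$. There are also linearly independent $\xi\in D_X$ and $\eta\in D_\Phi$ with $\xi-\eta\in D_0$. For a $2\times2$ matrix $T=(\tau_{rs})$, put

$$\Delta_{(i)}=[u\ \ v]\,T\,[\xi\ \ \eta]^\top.$$

The rows of this matrix lie in $D$, so the rank bounds in modes $j$ and 3 hold. If the entries of $T$ sum to zero, then $\mathscr P_{1,2}(\Delta)=0$.

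Write $X_{(i)}=AB^\top$, where both factors have $a_i$ columns, and write $u=Au_0$ and $\xi=B\xi_0$. Then

$$X_{(i)}+\Delta_{(i)}=[A\ \ v]\begin{bmatrix}I+\tau_{11}u_0\xi_0^\top&\tau_{12}u_0\\ \tau_{21}\xi_0^\top&\tau_{22}\end{bmatrix}[B\ \ \eta]^\top .$$

The middle matrix has size $a_i+1$ and determinant $\tau_{22}+\mu\det T$, where $\mu=\xi_0^\top u_0$. The same computation for $\Phi-\Delta$ gives $-\tau_{11}+\nu\det T$ for some $\nu$. Hence $\Delta$ is an ambiguity whenever

$$\tau_{22}+\mu\det T=0,\qquad \tau_{11}-\nu\det T=0,\qquad \textstyle\sum_{r,s}\tau_{rs}=0.$$

These three equations in four unknowns have independent differentials at $T=0$. The implicit function theorem gives a curve of solutions through $0$, and $T\ne0$ implies $\Delta\ne0$.

**Exchanging the terms.** If (C4) fails, each $P_i$ maps $C_i$ onto $\mathbb R^{N_i}$. Choose $\Gamma\in C_1\otimes C_2\otimes\mathbb R^{L_m}$ with $\mathscr P_{1,2}(\Gamma)=\mathscr P_{1,2}(\mathcal X-\Phi)$. Then $\Delta=\Phi+\Gamma-\mathcal X$ is an ambiguity, because $\mathcal X+\Delta=\Phi+\Gamma$, $\Phi-\Delta=\mathcal X-\Gamma$ and $a=b$. It is nonzero since $U_1\ne V_1$. ∎

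## IV. An algebraic algorithm

The difference $\mathscr P_{1,2}(\mathcal Y_m)-\mathscr P_3(\mathcal Y_h)=\mathscr P_{1,2}(\Phi)$ is used in [1] to initialize an iterative method. Here it supplies the exact spectral subspace $V_3$. We can then remove one term at a time by projection, as in classical interference rejection [13]. The part common to both terms is read from the HSI.

For subspaces $A\subseteq\mathbb R^{M_j}$ and $B\subseteq\mathbb R^{L_m}$, let $\Pi_{A\otimes B}$ be the orthogonal projector onto $A\otimes B$. Define

$$\mathsf S_i(r;A,B)=\operatorname{span}\operatorname{tSVD}_r\big(Y_{m(i)}(I-\Pi_{A\otimes B})\big).$$

**Algorithm 1.** Input: $\mathcal Y_h$, $\mathcal Y_m$ and the ranks $a,b$.

1. Compute $H=\operatorname{tSVD}_{a_3}(Y_{h(3)})$ and $U_3=\operatorname{span}(P_3H)$.
2. Let $V_3$ be spanned by the $b_3$ leading left singular vectors of the mode-3 unfolding of $\mathscr P_{1,2}(\mathcal Y_m)-\mathscr P_3(\mathcal Y_h)$.
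3. For both $(i,j)$:
   - if $a_i\le pa_j$, set $U_i=\mathsf S_i(a_i;\mathbb R^{M_j},V_3)$ and then $V_j=\mathsf S_j(b_j;U_i,U_3)$;
   - otherwise, set $V_j=\mathsf S_j(b_j;\mathbb R^{M_i},U_3)$ and then $U_i=\mathsf S_i(a_i;V_j,V_3)$.
4. Compute $C_k=U_k\cap V_k$. Let $Q_k$ be the projector onto $U_k$ that vanishes on $V_k\cap C_k^\perp$ and on $(U_k+V_k)^\perp$.
5. Set $\mathcal T=\mathcal Y_m\times_1Q_1\times_2Q_2\times_3Q_3$.
6. If $c_1c_2c_3>0$, let $J_i$ be a basis matrix of $C_i$, and subtract from $\mathcal T$ the tensor
$$\big(\mathscr P_{1,2}(\mathcal T)-\mathscr P_3(\mathcal Y_h)\big)\times_1J_1(P_1J_1)^\dagger\times_2J_2(P_2J_2)^\dagger.$$
7. Return $\widehat{\mathcal Z}_h=\mathcal T\times_3H(P_3H)^\dagger$.

**Theorem 2.** *Suppose that (C1) holds, that all $x_i$ and $y_i$ vanish, and that for each $(i,j)$ we have $a_i\le pa_j$ or $b_j\le qb_i$. Then Algorithm 1 returns $\mathcal Z_h$. If sufficiently small noise tensors $\mathcal E_h,\mathcal E_m$ are added to the observations, then*

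$$\|\widehat{\mathcal Z}_h-\mathcal Z_h\|_F\le\kappa\,(\|\mathcal E_h\|_F+\|\mathcal E_m\|_F),$$

*where $\kappa$ depends on the noiseless instance.*

*Proof.* Steps 1 and 2 are exact by (4) and Lemma 2b. Each projection in step 3 annihilates one term of $\mathcal X+\Phi$. It is injective on the row space of the other term: for the first projection this is Lemma 2e, and for the second it follows from (5) and the vanishing of all $x_i,y_i$. Thus step 3 is exact.

The projector $Q_k$ fixes $U_k$ and maps $V_k$ into $C_k$. Step 5 therefore gives $\mathcal T=\mathcal X+\Gamma$ with $\Gamma\in C_1\otimes C_2\otimes C_3$. If this space is nonzero, (C1) makes $P_i$ injective on $C_i$. Since $\mathscr P_{1,2}(\mathcal T)-\mathscr P_3(\mathcal Y_h)=\mathscr P_{1,2}(\Gamma)$, step 6 subtracts exactly $\Gamma$. Step 7 inverts $P_3$ on the spectral space of $\mathcal Z_h$.

At the noiseless data, each truncated SVD retains exactly the nonzero singular values. Each sum $U_k+V_k$ has maximal dimension, and each pseudoinverse is taken at full column rank. The output does not depend on the choice of bases, so it is a smooth function of the data near that point. The error bound follows. ∎

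In particular, if $a_3+b_3\le L_m$, then $c_3=0$ and all hypotheses of Theorem 2 follow from admissibility. The spatial ranks can then be as large as the image.

## V. Exact recovery for the optimization problem

### A. The main result

We say that the ranks satisfy **hypothesis (H)** if, for each $(i,j)$, at least one of the following holds.

- **(H1)** $a_i\le pa_j$, or $b_j\le qb_i$, or $a_i=M_i$, or $b_j=M_j$.
- **(H2)** $a_1+b_1\le N_1$ and $a_2+b_2\le N_2$.
- **(H3)** $a_i-pa_j\le t_i(a_j-c_j)$ and $b_j-qb_i\le t_j(b_i-c_i)$.

In (H3), $t_1,t_2$ are any positive reals with $t_1t_2\ge1$ and $t_1+t_2<c_3$. If (H3) is used for both $(i,j)$, the same numbers must serve for both. Alternative (H2) is the range of [1, Thm. 2].

**Theorem 3.** *Under (H), the HRI is recoverable if and only if (C1)–(C4) hold.*

*Proof.* Necessity is Theorem 1. Assume (C1)–(C4), and let $\Delta$ be any ambiguity. Put $\mathcal X'=\mathcal X+\Delta$ and $\Phi'=\Phi-\Delta$. The null sets discarded below do not depend on $\Delta$.

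Call $U_k$ or $V_k$ *preserved* if it contains the mode-$k$ fibers of $\Delta$. By Lemma 2b, $U_3$ and $V_3$ are preserved, so we may assume $c_3>0$. If all four spatial spaces are preserved, then $\Delta\in C_1\otimes C_2\otimes C_3$, and (C1) gives $\Delta=0$.

By (C3), $R_X\cap R_\Phi=0$ in each spatial mode. The mode-$i$ space of $\mathcal Y_m$ is therefore $S_i$, of dimension $\min(M_i,a_i+b_i)$. Since $\mathcal Y_m=\mathcal X'+\Phi'$, comparing dimensions shows that

$$\text{the mode-}i\text{ spaces of }\mathcal X'\text{ and }\Phi'\text{ have sum }S_i.\tag{6}$$

Under (H2), $P_i$ is injective on $S_i$ for both $i$, so $\Delta=0$. We may thus disregard (H2).

**Step 1: if $U_j$ and $V_j$ are preserved, then $\Delta=0$.** In this case the rows of $\Delta_{(i)}$ lie in $D$, and the rows of $P_i\Delta_{(i)}$ lie in $D_0$. We first make three observations.

(α) If $x_i=0$, then $U_i$ is preserved, by (F2). Likewise, if $y_i=0$, then $V_i$ is preserved.

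(β) If $P_i$ is injective on the column space of $\Delta_{(i)}$, then $\Delta=0$. Indeed, the rows of $\Delta_{(i)}$ then lie in $D_0$. By (C3) and Lemma 2d, $D_0$ meets both $R_X$ and $R_\Phi$ trivially. By (F2), $U_i$ and $V_i$ are preserved.

(γ) If $a_i,b_i\le N_i$ and $P_i\Delta_{(i)}=0$, then $\Delta=0$. Indeed, $\ker P_i$ meets both $U_i$ and $V_i$ trivially. The transpose of (F2) places the rows of $\Delta_{(i)}$ in $R_X\cap R_\Phi=0$.

If $x_i=y_i=0$, then (α) finishes the step. If $x_i>0=y_i$, then $V_i$ is preserved and (C2) gives $b_i\le N_i$, so (β) applies. The case $y_i>0=x_i$ is symmetric.

Suppose now that $x_i,y_i>0$. Then $a_i,b_i\le N_i$ by (C2). If $c_j\le N_j$, then $D_0=0$ and (γ) applies. If $a_i+b_i\le N_i$, then (β) applies by (6).

In the remaining case, (C1) gives $c_i=0$ and (C3) gives $x_i+y_i\le N_jc_3$. The matrix $Y_{m(i)}$ has rank $a_i+b_i$ and row space $R_X\oplus R_\Phi$. Comparing dimensions, the row spaces of $X'_{(i)}$ and $\Phi'_{(i)}$ have this same sum. The rows of $\Delta_{(i)}$ thus lie in

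$$D\cap(R_X\oplus R_\Phi)=D_X\oplus D_\Phi,$$

where the equality follows from (5). This space meets $D_0$ trivially by Lemma 2d. Hence $P_i\Delta_{(i)}=0$, and (γ) applies.

**Step 2: it suffices to preserve one space from each of the pairs $\{U_1,V_2\}$ and $\{U_2,V_1\}$.** If the two preserved spaces belong to the same mode, use Step 1. Otherwise, by symmetry, they are $U_1$ and $U_2$.

If $a_1\le N_1$ and $a_2\le N_2$, then each $P_i$ is injective on $U_i$, so $\Delta=0$. If instead $a_i>N_i$, then $y_i=0$ by (C2). The rows of $\Delta_{(i)}$ lie in $U_j\otimes U_3$, which meets $R_\Phi$ trivially by (5). By (F2), $V_i$ is preserved, and Step 1 applies with the modes exchanged.

**Step 3: under (H1), one of $U_i,V_j$ is preserved.** This is trivial if $a_i=M_i$ or $b_j=M_j$. If $a_i\le pa_j$, the rows of $\Delta_{(i)}$ lie in $\mathbb R^{M_j}\otimes V_3$, so Lemma 2e and (F2) show that $U_i$ is preserved. The case $b_j\le qb_i$ is symmetric.

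This proves the theorem when (H1) holds for both pairs.

**Step 4: a pair for which (H1) fails.** Say this pair is $(1,2)$, so that it satisfies (H3). By (6), we can choose $U_i',V_i'\subseteq S_i$, of dimensions $a_i,b_i$, containing the mode-$i$ spaces of $\mathcal X'$ and $\Phi'$. Every such choice has $U_i'+V_i'=S_i$.

Since $c_3>0$, we have $U_3+V_3=\mathbb R^{L_m}$. Form a basis of this space from a basis of $C_3$, $p$ further vectors of $U_3$, and $q$ further vectors of $V_3$. In this basis, $\mathcal Y_m$ has $p$ slices coming only from $\mathcal X$, $q$ slices coming only from $\Phi$, and $c_3$ *mixed* slices. The tensor $\Delta$ vanishes outside the mixed slices.

The columns of the $p$ slices of the first kind span a space $U^\circ\subseteq U_1\cap U_1'$ of dimension $pa_2<a_1$. The rows of the $q$ slices of the second kind span a space $V^\circ\subseteq V_2\cap V_2'$ of dimension $qb_1<b_2$. Condition on these slices and on all mode spaces. The mixed slices are then generic elements of $U_1\otimes U_2+V_1\otimes V_2$.

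View the mixed slices as bilinear forms on $(S_1/U^\circ)^*\times(S_2/V^\circ)^*$. Using $\perp$ for the annihilator of the image of a subspace in these quotients, set

$$(F_1,G_1)=(U_1^\perp,V_2^\perp),\qquad(F_2,G_2)=(V_1^\perp,U_2^\perp),\qquad(F,G)=(U_1'^\perp,V_2'^\perp).$$

We have $F_1\cap F_2=0$ and $G_1\cap G_2=0$. In bases adapted to these subspaces, the image of $U_1\otimes U_2+V_1\otimes V_2$ consists of all forms that vanish on $F_1\times G_1$ and $F_2\times G_2$. The mixed slices also lie in $U_1'\otimes U_2'+V_1'\otimes V_2'$, so they vanish on $F\times G$.

Both $F$ and $F_1$ have dimension $b_1-c_1>0$ and codimension $a_1-pa_2$. Both $G$ and $G_1$ have dimension $a_2-c_2>0$ and codimension $b_2-qb_1$. Thus (H3) says that block 1 is large in the sense of Lemma 3 in the Appendix, with $s=c_3$.

Suppose that $U_2$ or $V_1$ is preserved. We may then choose $U_2'=U_2$ or $V_1'=V_1$, which gives $G\cap G_2=0$ or $F\cap F_2=0$. Lemma 3a yields $U_1'=U_1$, and Step 2 gives $\Delta=0$. By Step 3, this settles the case in which (H1) fails for exactly one pair.

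**Step 5: (H1) fails for both pairs.** If $p\ge1$, then $a_i\le pa_j$ for some $(i,j)$, and similarly for $q$. Hence $p=q=0$, which means $a_3=b_3=L_m$. By (H3), both blocks in Step 4 are large.

Exchanging the spatial modes if needed, assume $t_1\ge t_2$. Exchanging $\mathcal X$ and $\Phi$ if needed, assume

$$\dim F_1+t_1\dim G_1\ge\dim F_2+t_1\dim G_2.$$

Lemma 3b leaves two possibilities. If $(F,G)=(F_1,G_1)$, then $U_1$ is preserved, and Step 4 with the modes exchanged gives $\Delta=0$.

Otherwise $U_1'=V_1$ and $V_2'=U_2$, so $a=b$. The slices also vanish on $V_1'^\perp\times U_2'^\perp$. This pair has the dimensions of $(F_1,G_1)$, and $V_1'^\perp$ meets $F_2=U_1'^\perp$ trivially. Lemma 3a gives $V_1'=U_1$ and $U_2'=V_2$. Consequently, $\mathcal X'-\Phi=\mathcal X-\Phi'$ lies in $C_1\otimes C_2\otimes\mathbb R^{L_m}$, and

$$\mathscr P_{1,2}(\mathcal X-\Phi)=\mathscr P_{1,2}(\mathcal X'-\Phi)\in P_1C_1\otimes P_2C_2\otimes\mathbb R^{L_m}.\tag{7}$$

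By (C1) and (C4), $c_i<N_i$ for some $i$. Also $c_i<a_i$, because $b_i<M_i$. Thus $P_iC_i$ is a proper subspace of $P_iU_i$. Given $\Phi$ and the mode spaces, (7) confines $\mathcal X$ to a proper affine subspace of $U_1\otimes U_2\otimes\mathbb R^{L_m}$. This event has probability zero. ∎

### B. Consequences and comparison with earlier conditions

**Corollary 1.** *Let $a_3,b_3<L_m$ and $(a_1-a_2)(b_1-b_2)\ge0$. Then the HRI is recoverable if and only if (C1)–(C3) hold. If $a_1=a_2$ and $b_1=b_2$, these conditions reduce to (1), and Algorithm 1 recovers the HRI whenever (1) holds.*

*Proof.* Here $p,q\ge1$ and (C4) is automatic. After exchanging modes, we may assume $a_1\le a_2$ and $b_1\le b_2$. Then $a_1\le pa_2$ and $b_1\le qb_2$, so (H1) holds for both pairs.

If $a_1=a_2$, then $c_jc_3\le a_1(a_3-1)$, so $x_i=0$. Likewise $b_1=b_2$ gives $y_i=0$. Only (C1) remains, and it is equivalent to (1). Theorem 2 gives the last claim. ∎

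Theorem 3 also covers cases in which both tensors fill all multispectral bands, so that no spectral projection can separate them.

**Corollary 2.** *Let $M_1=M_2=M$, $N_1=N_2=N\le M/2$, $L_m\ge7$ and $a=b=(K,K,L_m)$. Then the HRI is recoverable if and only if $2K<M+N$.*

*Proof.* If $2K\ge M+N$, then (C1) or (C4) fails. Otherwise both hold, and $K<3M/4$ gives $K\le3(K-c_i)$. Hence $x_i=y_i=0$, and (H3) holds with $t_1=t_2=3$. ∎

These results compare with earlier work as follows.

1. *The theorem of [1].* Together with Lemma 1a, Corollary 1 decides every case with $a=b$ and $a_3<L_m$. The ranks of [1, Thm. 3] have $c_1=c_2=0$, for which (C1)–(C3) are automatic. Its conditions on the shape of the cores are therefore unnecessary.

2. *A correction.* In place of (4), [1, Thm. 3] assumes $K_3\le\min(N_1N_2,K_1K_2)$, which is slightly too weak. The rank $(1,3,3)$ with $N_1=N_2=2$ and $M_1=M_2=L_m=6$ meets its hypotheses, but is not recoverable by Lemma 1a. Replacing that inequality by (4) repairs the statement.

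3. *Later BTD results.* For two terms of equal rank, [11, Thm. 3.2] requires $2K_i\le M_i$ and $K_1K_2\ge K_3\ge\max\{\lceil K_1/K_2\rceil+\lceil K_2/K_1\rceil,3\}$. Subject to (4), all these ranks are covered here. For $K_3<L_m$, use Corollary 1. For $K_3=L_m$, use (H3) with $t_i=K_i/K_j$.

4. *Recovery without BTD uniqueness.* If $c_1c_2c_3>0$, any element of $C_1\otimes C_2\otimes C_3$ can be moved from one term of the MSI to the other. No uniqueness theorem for that BTD, including those of [7], [10], [11], can apply. Condition (1) nevertheless allows overlaps up to $c_i=N_i$.

Hypothesis (H) cannot simply be deleted. Take $L_m=1$, $M_i=2$, $N_i=1$ and $a=b=(1,1,1)$. Conditions (C1)–(C4) hold. However, both tensors are matrices, so their two spatial ranks coincide. The rank-two change in Theorem 1 then gives a nonzero ambiguity, using $\xi\in U_2$ and $\eta\in V_2$ with $P_2\xi=P_2\eta\neq0$.

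## VI. Computational complexity

Let $M=\max(M_1,M_2)$. The projectors in Algorithm 1 are applied by mode products, so no Kronecker matrix is formed. The SVD of the HSI costs $O(N_1N_2L_h^2)$ flops. The other steps use a fixed number of SVDs and mode products, at a total cost of $O(M^3L_m+(M^2+L_m)L_mL_h)$ flops. No initialization is needed.

## VII. Examples

We first evaluate the conditions on the ranks chosen for problem (3) in the real-data experiments of [1], where $L_m=10$ and $N_i=M_i/2$. The authors report that their theorem applied only to Ivanpah Playa.

| Scene | $M_1\times M_2$ | $a$ | $b$ | $(c_1,c_2,c_3)$ |
|---|---|---|---|---|
| Lockwood | $80\times100$ | $(70,70,5)$ | $(40,40,3)$ | $(30,10,0)$ |
| Lake Isabella | $80\times80$ | $(50,50,5)$ | $(40,40,3)$ | $(10,10,0)$ |
| Lake Tahoe | $100\times80$ | $(35,35,9)$ | $(50,50,4)$ | $(0,5,3)$ |
| Ivanpah Playa | $80\times128$ | $(40,40,4)$ | $(40,40,5)$ | $(0,0,0)$ |

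All four choices satisfy (1), so Algorithm 1 recovers generic scenes of these ranks. This statement concerns the exact model, and we report no experiments on the real images.

Next, take $M_i=80$, $N_i=40$, $L_m=10$ and an admissible common rank $(K,K,K_3)$. The guarantees based on [1] or [11] stop at $K=40$. The exact limits are the following.

| Spectral rank | Recoverable if and only if |
|---|---|
| $K_3\le5$ | $K\le80$ (no restriction) |
| $6\le K_3\le9$ | $K\le60$ |
| $K_3=10$ | $K\le59$ |

In the last two rows, the BTD of the MSI is not unique for any $K>40$.

## VIII. Conclusions

We determined when coupled Tucker fusion with inter-image variability recovers a generic HRI, on a range of ranks that contains the setting of the earlier guarantee. Uniqueness of the BTD of the MSI is not required, because the HSI resolves the overlap between the two terms. For equal spatial ranks within each tensor and spectral ranks below $L_m$, a non-iterative algorithm attains the exact threshold. Under (4), the cases left open are those satisfying (C1)–(C4) but not (H). They require either a spectral rank of at least $L_m$, or spatial ranks with $(a_1-a_2)(b_1-b_2)<0$.

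## Appendix: Common zero blocks of generic bilinear forms

The dimension counting below is standard in the theory of general quiver representations [14], and inequality (8) is an expansion estimate of the kind studied in [15]. We need a version for forms with two prescribed zero blocks.

Let $F_1,F_2\subseteq\mathbb R^m$ and $G_1,G_2\subseteq\mathbb R^n$ satisfy $F_1\cap F_2=0$ and $G_1\cap G_2=0$. Write $f_r=\dim F_r$ and $g_r=\dim G_r$, and assume $f_1,g_1\ge1$. Let $s$ be an integer, and let $t_1,t_2>0$ satisfy $t_1t_2\ge1$ and $t_1+t_2<s$. Call block $r$ *large* if

$$m-f_r\le t_1g_r\qquad\text{and}\qquad n-g_r\le t_2f_r.$$

**Lemma 3.** *Let block 1 be large. Take $s$ generic bilinear forms on $\mathbb R^m\times\mathbb R^n$ that vanish on $F_1\times G_1$ and $F_2\times G_2$. Almost surely, every pair $(F,G)$ of dimensions $(f_1,g_1)$ on which all these forms vanish has the following properties.*

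a) *If $F\cap F_2=0$ or $G\cap G_2=0$, then $(F,G)=(F_1,G_1)$.*

b) *If block 2 is large, $t_1\ge t_2$ and $f_1+t_1g_1\ge f_2+t_1g_2$, then $(F,G)$ equals $(F_1,G_1)$ or $(F_2,G_2)$.*

*Proof.* Consider a semialgebraic family of pairs of subspaces, of dimension at most $\delta$. Suppose that vanishing on any one pair imposes $e$ independent linear conditions on each form. The $s$-tuples that vanish on some pair of the family then have codimension at least $se-\delta$. They form a null set unless $se\le\delta$. We apply this principle to finitely many families.

Put $\varphi_r=\dim(F\cap F_r)$ and $\gamma_r=\dim(G\cap G_r)$. Also put $\varphi_0=f_1-\varphi_1-\varphi_2\ge0$ and $\gamma_0=g_1-\gamma_1-\gamma_2\ge0$.

**Restriction to one block.** If block $r$ is large, we claim that

$$f_1-\varphi_r\le t_1(g_r-\gamma_r),\qquad g_1-\gamma_r\le t_2(f_r-\varphi_r).\tag{8}$$

The forms induced on $(\mathbb R^m/F_r)\times G_r$ are generic and unconstrained. Indeed, any such form extends by zero on a complement of $G_r$ containing $G_{3-r}$. They vanish on a pair of subspaces of dimensions $v=f_1-\varphi_r$ and $\gamma_r$. With $u=g_r-\gamma_r$, the principle gives

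$$sv\gamma_r\le v(m-f_r-v)+\gamma_ru.$$

Suppose $v>t_1u$. Then $0\le m-f_r-v<t_1\gamma_r$ and $u<t_2v$. Hence $v\gamma_r>0$, and the right side is less than $(t_1+t_2)v\gamma_r$, a contradiction. The second inequality in (8) follows by transposition.

**Counting the pairs $(F,G)$.** First choose the intersections with $F_r$ and $G_r$, and then complete them to $F$ and $G$. For given $\varphi_r,\gamma_r$, this family has dimension at most

$$\delta=\varphi_0(m-f_1)+\gamma_0(n-g_1)+\sum_{r=1}^2\big[\varphi_r(f_r-\varphi_r)+\gamma_r(g_r-\gamma_r)\big].$$

To count conditions, let $w_1+w_2\in F\otimes G$ with $w_r\in F_r\otimes G_r$. Applying to the second factor a projector that fixes $G_r$ and annihilates $G_{3-r}$ shows that $w_r\in F\otimes\mathbb R^n$. Similarly $w_r\in\mathbb R^m\otimes G$. Therefore

$$(F\otimes G)\cap(F_1\otimes G_1+F_2\otimes G_2)=\bigoplus_{r=1}^2(F\cap F_r)\otimes(G\cap G_r).$$

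Vanishing on $F\times G$ thus imposes $e=f_1g_1-\varphi_1\gamma_1-\varphi_2\gamma_2$ new conditions on each form, and $se\le\delta$.

We can write $e$ in two ways:

$$e=\varphi_0g_1+\sum_{r=1}^2\varphi_r(g_1-\gamma_r)=\gamma_0f_1+\sum_{r=1}^2\gamma_r(f_1-\varphi_r).\tag{9}$$

Weight the two expressions by $t_1$ and $t_2$, and use that block 1 is large. This gives $(t_1+t_2)e-\delta\ge T_1+T_2$, where

$$T_r=\varphi_r\big[t_1(g_1-\gamma_r)-(f_r-\varphi_r)\big]+\gamma_r\big[t_2(f_1-\varphi_r)-(g_r-\gamma_r)\big].$$

By (8), $T_1\ge0$.

**The sign of $T_2$.** We have $f_2\le m-f_1\le t_1g_1$ and $g_2\le n-g_1\le t_2f_1$. In case a), either $\varphi_2=0$ or $\gamma_2=0$, and these bounds give $T_2\ge0$.

In case b), put $v=f_1-\varphi_2$ and $u=g_2-\gamma_2$. Since $f_1+t_1g_1\ge f_2+t_1g_2$, the first bracket of $T_2$ is at least $t_1u-v$. This is nonnegative by (8). The second bracket is $t_2v-u$, so $T_2\ge0$ unless $u>t_2v$. If $u>t_2v$, then $\gamma_2=g_2-u\le t_2f_1-t_2v=t_2\varphi_2$, and

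$$T_2\ge\varphi_2\big[t_1u-v+t_2(t_2v-u)\big]=\varphi_2\big[(t_1-t_2)(u-t_2v)+(t_1t_2-1)v\big]\ge0.$$

**Conclusion.** In both cases $se\le\delta\le(t_1+t_2)e$, so $e=0$. All summands in (9) then vanish. It follows that $\varphi_r=f_1$ and $\gamma_r=g_1$ for one $r$, that is, $F\subseteq F_r$ and $G\subseteq G_r$. For $r=1$ these inclusions are equalities. In case a), $r=2$ is impossible. In case b), $r=2$ also forces equalities, because $f_1+t_1g_1\ge f_2+t_1g_2$. ∎
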